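# Optimal subsampling for quantile regression in the tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** At quantile level $\tau$, the L-optimal subsampling probabilities of Wang and Ma (2021) promise a variance that is smaller than that of uniform subsampling by a factor of order $1/\tau$. We ask whether this gain can be realized as $\tau\to0$. For their two-step estimator, with pilot size $n_0$ and subsample size $n$, we find the exact rate of convergence. The optimal normal limit holds if and only if $n\tau^2\to\infty$ and $n_0\tau^3\to\infty$, and on the boundary we obtain non-normal limits, one of them driven by a Poisson process. We then give an algorithm that attains the optimal variance at every level with $N\tau\to\infty$, where $N$ is the full data size. Its subsample sizes may grow arbitrarily slowly, whatever $\tau$ is. Finally, we show that one subsample can serve all levels in $[\delta,1-\delta]$ with a variance inflation of $\{1/4+o(1)\}\log(1/\delta)$, and that no subsampling probabilities do better under the L-criterion.

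## 1 Introduction

One reason to collect massive data is to study the tails of a response distribution. Quantile regression at a small level $\tau$ is the standard tool for this purpose, and its estimator from $N$ observations remains asymptotically normal as long as $N\tau\to\infty$ (Chernozhukov, 2005). When the full data fit is too expensive, a uniform subsample is a poor substitute, because only one observation in $1/\tau$ falls below the target quantile.

Optimal subsampling appears to be well suited to this problem. Wang and Ma (2021) showed that the trace of the asymptotic score variance is minimized by probabilities that put about half of the subsample on each side of the quantile hyperplane. The resulting gain over uniform subsampling is at least $1/\{4\tau(1-\tau)\}$, which is about 25 at $\tau=0.01$. They also proved that the hyperplane can be replaced by a pilot estimate at no asymptotic cost. Their approach has been carried over to Poisson subsampling (Ai et al., 2021), functional covariates (Yan et al., 2022), composite quantile regression (Jin et al., 2023) and longitudinal data (Li et al., 2026). To our knowledge, all of this theory keeps the level fixed. Yet the supplementary experiments of Wang and Ma (2021) show the gain disappearing at $\tau=0.01$ and $0.99$, where it should be largest.

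In this paper we ask how far into the tail the optimal variance can be attained. We obtain three answers.

First, the two-step estimator needs $n\gg\tau^{-2}$ and $n_0\gg\tau^{-3}$, and these conditions are also sufficient. They are much stronger than the condition $n\gg\tau^{-1}$ under which uniform subsampling has its normal limit. The cause is that the inverse probability weights jump by a factor of order $1/\tau$ at the pilot hyperplane, which is exactly where the estimator has to settle.

Second, both restrictions can be removed. We aim the pilot at a slightly higher level and reach that level through a sequence of small fits. The optimal variance is then attained for any $n_0,n\to\infty$. The pilot uses at most a constant times $n_0\log(1/\tau)$ subsampled observations in total, and it reads only $o_P(N)$ observations.

Third, we determine the price of using one subsample for all levels in $[\delta,1-\delta]$. It is asymptotically $\frac14\log(1/\delta)$, compared with $1/(4\delta)$ for the universal probabilities suggested by Wang and Ma (2021).

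A different line of work approximates the whole check loss for arbitrary data. The sample size bounds there grow like $1/\tau$ (Yang et al., 2013) or $1/\tau^2$ (Li et al., 2020). We use a statistical model and target the estimator, which is what allows sizes free of $\tau$.

Several of our ingredients have precedents. Portnoy and Koenker (1997) keep a safety band around a pilot fit, and Clarkson (1995) alternates sampling, fitting and checking in linear programming. Descending through intermediate levels is standard in rare event simulation (Rubinstein, 1997; Au and Beck, 2001; Guyader et al., 2011). He et al. (2021) attain oracle variances by adaptive importance sampling at a fixed level. Hesselbo and Stinchcombe (1995) observed, in statistical physics, that sampling inversely to rank loses at most a logarithmic factor.

## 2 Problem statement

### 2.1 Model

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(x,y)$, where
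$$
y=x^{\rm T}\beta(U),
$$
$x\in\mathbb R^p$ with $p$ fixed, and $U$ is uniform on $(0,1)$ and independent of $x$.

**Assumption 1.**

(a) The first coordinate of $x$ is 1, the support $\mathcal X$ of $x$ is compact, and $D_0=\mathbb E(xx^{\rm T})$ is positive definite.

(b) The function $\beta$ is twice continuously differentiable, $s_x(u)=x^{\rm T}\beta'(u)$ is positive, and for some constant $K$,
$$
s_x(u)\le Ks_{\tilde x}(u),\qquad u(1-u)|s_x'(u)|\le Ks_x(u)\qquad(x,\tilde x\in\mathcal X,\ 0<u<1).
$$

Thus $x^{\rm T}\beta(u)$ is the conditional $u$-quantile, and $1/s_x(u)$ is the conditional density at that quantile. Write
$$
s(u)=\mathbb E s_x(u),\qquad h_u(x)=\frac{s(u)}{s_x(u)},\qquad D_u=\mathbb E\Big\{\frac{xx^{\rm T}}{s_x(u)}\Big\},\qquad H_u=s(u)D_u .
$$
The function $1/h_u$ is linear in $x$ and takes values in $[1/K,K]$. Hence every sequence of levels has a subsequence along which $h_u$ converges uniformly on $\mathcal X$.

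**Remark 1.** Compact support and linearity over a range of levels are customary in extremal quantile regression (Chernozhukov, 2005), although Wang and Ma (2021) need neither at a fixed level. The last inequality in (b) is the condition of Csörgő and Révész (1978). Part (b) holds for linear location-scale models with positive scale and normal, exponential, uniform or $t$ errors. No tail index has to exist.

All limits are taken as $N\to\infty$, and levels and subsample sizes may depend on $N$. Replacing $y$ by $-y$ preserves Assumption 1, so until Section 5 we take $\tau\le1/2$.

### 2.2 Subsample estimation of $\beta(\tau)$

Let $\rho_\tau(z)=z\{\tau-I(z<0)\}$. Draw $n$ observations $(x_j^*,y_j^*)$ with replacement according to positive probabilities $\pi=(\pi_i)$. A *subsample fit at level $\tau$* is any measurable minimizer $\breve\beta$ of
$$
\sum_{j=1}^n\rho_\tau(y_j^*-b^{\rm T}x_j^*)/\pi_j^* .
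$$
Put $\psi_i=\tau-I(U_i<\tau)$. For fixed $\tau$, Wang and Ma (2021) showed that $\sqrt n D_\tau\{\breve\beta-\beta(\tau)\}$ has asymptotic variance
$$
V_\pi(\tau)=\sum_{i=1}^N\frac{\psi_i^2x_ix_i^{\rm T}}{N^2\pi_i}.
$$
Its trace is the L-criterion, and optimality in this paper always refers to it. Define probabilities
$$
\pi_i(u,b)\propto|u-I(y_i<b^{\rm T}x_i)|\,\|x_i\|. \tag{1}
$$
The criterion is minimized by $\pi\{\tau,\beta(\tau)\}$. If $N\tau\to\infty$, this choice gives
$$
V_\pi(\tau)=4\tau^2(1-\tau)^2\{\Omega+o_P(1)\},\qquad \Omega=\nu\,\mathbb E\Big(\frac{xx^{\rm T}}{\|x\|}\Big),\qquad \nu=\mathbb E\|x\|,
$$
whereas uniform probabilities give $\tau(1-\tau)\{D_0+o_P(1)\}$. The question is therefore when an implementable procedure satisfies
$$
T=\frac{\sqrt n\,D_\tau\{\breve\beta-\beta(\tau)\}}{2\tau(1-\tau)}\longrightarrow\mathbb N(0,\Omega)\quad\text{in distribution.} \tag{2}
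$$

## 3 Two-step estimation at tail levels

### 3.1 The estimator and its asymptotic distribution

> **Algorithm 1** (Wang and Ma, 2021).
>
> **Step 1:** Compute a fit $\tilde\beta_0$ at level $\tau$ from a uniform subsample of size $n_0$.
>
> **Step 2:** Compute a fit $\breve\beta$ at level $\tau$ from a subsample of size $n$ drawn with $\pi(\tau,\tilde\beta_0)$.

**Assumption 2.** $\tau\to0$, $n_0\tau\to\infty$, $n\tau\to\infty$, $n_0=o(N)$ and $n=o(N\tau)$.

Under this assumption a uniform subsample of either size gives an asymptotically normal estimator, and the error of the full data is negligible. Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $T$ be computed from Algorithm 1. Suppose that $h_\tau\to h$ uniformly and that*
$$
\sqrt n\,\tau\to\lambda\in(0,\infty],\qquad (n_0\tau^3)^{-1/2}\to\kappa\in[0,\infty).
$$
*Let $H=\mathbb E\{h(x)xx^{\rm T}\}$ and $\zeta\sim\mathbb N(0,H^{-1}D_0H^{-1})$.*

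*(a) If $\lambda=\infty$, then $T$ converges in distribution to a vector whose law given $\zeta$ is $\mathbb N\{0,\Omega+\kappa\Gamma(\zeta)\}$, where*
$$
\Gamma(\zeta)=\frac\nu2\,\mathbb E_x\Big\{h(x)(\zeta^{\rm T}x)_-\frac{xx^{\rm T}}{\|x\|}\Big\}.
$$

*(b) If $\lambda<\infty$, put $\xi=\kappa\lambda\zeta/2$. Given $\xi$, let $\{(X_j,Z_j)\}$ be a Poisson process on $\{(x,z):z\ge\xi^{\rm T}x\}$ with intensity $(\lambda/\nu)\|x\|h(x)P({\rm d}x)\,{\rm d}z$, where $P$ is the law of $x$. Let $W\sim\mathbb N(0,\Omega)$ be independent of these variables. Then*
$$
Q(t)=-t^{\rm T}W+\mathbb E_x\Big\{h(x)\int_0^{t^{\rm T}x}\min(z,\xi^{\rm T}x)\,{\rm d}z\Big\}+\frac\nu\lambda\sum_j\frac{(t^{\rm T}X_j-Z_j)_+}{\|X_j\|}
$$
*almost surely has a unique minimizer $\hat t$, and $T\to H\hat t$ in distribution. There are $c,C>0$ such that $\Pr(\|\hat t\|>R)\ge ce^{-CR}$ for all $R>0$, so the limit is not normal.*

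**Remark 2.** Observations below the pilot hyperplane have weights of order $\tau$, and those above it have weights of order one. The extra variance in (a) comes from heavily weighted observations that lie above the pilot but below the true quantile. In (b), only finitely many heavily weighted observations are drawn near the quantile, and each leaves a kink in the objective. This second effect persists with a perfect pilot. For example, let $p=1$ and $\kappa=0$. Then $\hat t=W$ when $W<0$, while for $W>0$ it is the $\lceil\lambda W\rceil$th point of a Poisson process of rate $\lambda$.

### 3.2 When the optimal variance is attained

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\breve\beta$ be computed from Algorithm 1, and put*
$$
r_N=\frac{\tau}{\sqrt n}+\frac1{\sqrt n}\Big(\frac{\tau}{n_0}\Big)^{1/4}+\frac1n .
$$

*(a) The error $\|D_\tau\{\breve\beta-\beta(\tau)\}\|$ is $O_P(r_N)$, and it is not $o_P(r_N)$ along any subsequence.*

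*(b) The convergence (2) holds if and only if $n\tau^2\to\infty$ and $n_0\tau^3\to\infty$.*

**Remark 3.** The error of uniform subsampling is of order $(\tau/n)^{1/2}$. The actual gain of Algorithm 1 in squared error is therefore of order
$$
\{\tau+(n_0\tau)^{-1/2}+(n\tau)^{-1}\}^{-1}\le\min(n_0^{1/3},n^{1/2}).
$$
It first rises and then falls as $\tau$ decreases. The experiments of Wang and Ma (2021) at $\tau=0.01$ have $n\tau\ge10$, but $n\tau^2\le0.5$ and $n_0\tau^3=0.001$. Their covariates are unbounded, so Theorem 2 does not formally apply, but it suggests why they saw no gain there.

## 4 Optimal subsampling at every level

### 4.1 A shifted pilot

Both effects in Remark 2 disappear if the jump in the weights is moved slightly above the target. Call a vector $b$ *$\eta$-accurate for level $u$* if
$$
x^{\rm T}\beta(ue^{-\eta/2})\le x^{\rm T}b\le x^{\rm T}\beta(ue^{\eta/2})\qquad\text{for all }x\in\mathcal X .
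$$
Assumption 2 is not used from now on.

**Theorem 3.** *Let Assumption 1 hold and let $\tau\in(0,1/2]$ be any sequence. Suppose that $\eta\to0$ and $\eta^2\min(n,N\tau)\to\infty$. Let $b_1$ be a pilot, possibly computed from the same data, that is $\eta$-accurate for level $\tau e^\eta$ with probability tending to one. Let $\breve\beta$ be the fit at level $\tau$ from a subsample of size $n$ drawn with $\pi(\tau,b_1)$. Then*
$$
\Big\{\frac{4\tau^2(1-\tau)^2}{n}\Omega+\frac{\tau(1-\tau)}{N}D_0\Big\}^{-1/2}D_\tau\{\breve\beta-\beta(\tau)\}\longrightarrow\mathbb N(0,I) \tag{3}
$$
*in distribution. In particular, (2) holds if $n=o(N\tau)$.*

**Remark 4.** Let $n=o(N\tau)$, and repeat the final draw a fixed number $B\ge2$ of times with the same pilot, as in the iterative procedure of Wang and Ma (2021). The fits are conditionally independent, and the proof shows that their standardized errors converge jointly to independent normal vectors. Student's interval with $B-1$ degrees of freedom is therefore asymptotically valid for any fixed nonzero linear combination of $\beta(\tau)$. Neither a density nor a tail index has to be estimated.

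### 4.2 Iterative construction of the pilot

By Lemma 2 in the supplement, a uniform pilot of size $n_0$ fitted at level $\tau e^\eta$ is accurate enough when $\eta^2\tau\min(n_0,N)\to\infty$. This lowers the requirement from $n_0\gg\tau^{-3}$ to $n_0\gg\tau^{-1}$. To remove it altogether, choose levels $u_1<\dots<u_J$ and block sizes $N_k$ with
$$
u_1=\tau e^\eta,\qquad e^\eta\le\frac{u_{k+1}}{u_k}\le n_0^{1/3},\qquad \frac14\le u_J\le\frac35,\qquad N_k=\Big\lceil\eta^2N\Big(\frac{\tau}{u_k}\Big)^{1/2}\Big\rceil. \tag{4}
$$
One may take $J=1$ if $u_1\ge1/4$, and otherwise a geometric sequence ending at $1/2$. Thus $J\le2+3\log(1/\tau)/\log n_0$ is possible for all large $n_0$ and small $\eta$.

> **Algorithm 2** (Subsampling with a descending pilot).
>
> **Step 1:** For $k=J,J-1,\dots,1$, work with the first $N_k$ observations only.
>
> - Compute a fit $b$ at level $u_k$ from a subsample of size $n_0$. Use uniform probabilities if $k=J$, and otherwise use $\pi(u_{k+1},b_{k+1})$, normalized over these $N_k$ observations.
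> - Accept $b_k=b$ if
> $$\Big\|\frac1{N_k}\sum_{i\le N_k}x_i\{u_k-I(y_i<b^{\rm T}x_i)\}\Big\|\le\eta^2u_k. \tag{5}$$
> Otherwise reject $b$ and draw again. Once $J$ rejections have occurred in total, accept all later fits.
>
> **Step 2:** Compute a fit $\breve\beta$ at level $\tau$ from a subsample of size $n$ drawn from the full data with $\pi(\tau,b_1)$.

The check (5) stops failure probabilities from accumulating over the levels. This matters because $J$ may be arbitrarily large compared with $n_0$.

**Theorem 4.** *Let Assumption 1 hold and let $\tau\in(0,1/2]$ be any sequence. Suppose that $\eta\to0$ and $\eta^7\min(n_0,N\tau)\to\infty$. With probability tending to one, every $b_k$ is $\eta$-accurate for level $u_k$. Step 1 computes at most $2J$ fits of size $n_0$ and reads $O_P(\eta N)$ observations, counted with repetition.*

*Consequently, if $n_0$, $n$ and $N\tau$ tend to infinity at any rates, Algorithm 2 with $\eta=\min(n_0,n,N\tau)^{-1/8}$ satisfies (3).*

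The exponents governing $\eta$ are sufficient for the theory. We have not optimized them or studied their choice numerically.

## 5 Universal subsampling probabilities

Suppose that one subsample must serve all levels in $[\delta,1-\delta]$, where $\delta\le1/10$. Since ${\rm tr}(\Omega)=\nu^2$, the worst inflation of the L-criterion relative to a subsample tailored to each level is
$$
\mathcal R(\pi)=\sup_{\delta\le\tau\le1-\delta}\frac{{\rm tr}\{V_\pi(\tau)\}}{4\tau^2(1-\tau)^2\nu^2}.
$$
The universal probabilities of Wang and Ma (2021) are $\pi_i\propto\|x_i\|$. For them the ratio at $\tau=\delta$ is asymptotically $1/\{4\delta(1-\delta)\}$.

The pilots in Algorithm 2 estimate the conditional rank of every observation, and this leads to a better choice. Let $L=\log(1/\delta)$, $\theta=\min(1/5,L^{-1/2})$, and
$$
\phi(v)=\begin{cases}2\theta/\delta,&0<v\le\delta,\\ \max(1,\theta/v),&v>\delta,\end{cases}\qquad m=2\int_0^{1/2}\phi(v)\,{\rm d}v=1+2\theta+2\theta\log\frac\theta\delta .
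$$
Run Step 1 with $\delta$ in place of $\tau$ and with $u_k=\delta e^{k\eta}$, where $J$ is the first index with $u_J\ge1/4$. Do this for the responses $y_i$, giving $b_k$, and for the responses $-y_i$, giving $b_k'$. Let $\hat v_i$ be the smallest $u_k$ for which $y_i<b_k^{\rm T}x_i$ or $-y_i<b_k'^{\rm T}x_i$, with $\hat v_i=1$ if there is none. Define
$$
\hat\pi_i\propto\|x_i\|\,\phi(e^{-2\eta}\hat v_i).
$$

**Theorem 5 (Minimax L-optimality).** *Let Assumption 1 hold, and suppose that $\eta\to0$ and $\eta^7\min(n_0,N\delta)\to\infty$.*

*(a) With the infimum taken over all probabilities, including those that depend on the data and on $\beta(\cdot)$,*
$$
\frac{1+o_P(1)}4\log\frac1{2\delta}\le\inf_\pi\mathcal R(\pi)\le\mathcal R(\hat\pi)\le\frac{1+o_P(1)}4\,m\Big(2+\frac1{2\theta}\Big).
$$
*If $\delta\to0$, both bounds equal $\{1/4+o_P(1)\}\log(1/\delta)$.*

*(b) Suppose also that $n/L\to\infty$ and $n=o(N\delta)$. For every sequence $\tau\in[\delta,1-\delta]$, the fit at level $\tau$ from a subsample of size $n$ drawn with $\hat\pi$ satisfies*
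$$
V_{\hat\pi}(\tau)^{-1/2}\sqrt n\,D_\tau\{\breve\beta-\beta(\tau)\}\longrightarrow\mathbb N(0,I)\quad\text{in distribution.}
$$

**Remark 5.** Part (b) is needed because, as Section 3 shows, a variance formula alone can be misleading in the tails. For $\delta=0.001$, the upper bound in (a) is asymptotically below 4, while $\pi_i\propto\|x_i\|$ gives an inflation above 250.

---

# Supplementary material

## S.1 Proofs of theorems

### S.1-1 Preliminaries

The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the level. A star on an expectation or variance indicates conditioning on the data and on all earlier draws. Note that $1\le\|x\|\le C$.

We use two facts about finite convex random functions $Q_N$ on $\mathbb R^p$.

* **(F1)** If $Q_N(t)=\frac12t^{\rm T}Ht-t^{\rm T}W_N+o_P(1)$ for each $t$, with $H$ positive definite and $W_N=O_P(1)$, then the minimizers equal $H^{-1}W_N+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary).
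* **(F2)** If the finite-dimensional distributions of $Q_N$ converge to those of a finite convex random function with an almost surely unique minimizer, then the minimizers converge in distribution (Davis et al., 1992; Kato, 2009).

For a level $u\le3/5$, put $\varepsilon=\{y-x^{\rm T}\beta(u)\}/s(u)$. Given $x$, this is an increasing function of $U$ that vanishes at $u$ and has derivative $s_x(U)/s(u)$. If $|v-u|\le u/2$, then $v(1-v)\ge u/20$, so $|\log\{s_x(v)/s_x(u)\}|\le20K|v-u|/u$. It follows that
$$
C^{-1}|U-u|\le|\varepsilon|\le C|U-u|\quad\text{whenever }\min(|U-u|,|\varepsilon|)\le cu. \tag{S.1}
$$
It also follows that the conditional density of $\varepsilon$ satisfies, uniformly in $x$ and $u$,
$$
f_\varepsilon(z\mid x)=h_u(x)\{1+O(|z|/u)\},\qquad|z|\le cu. \tag{S.2}
$$

Choose linearly independent points $\chi_1,\dots,\chi_p\in\mathcal X$, and $a>0$ such that $\max_l|v^{\rm T}\chi_l|\ge2a$ for every unit vector $v$. Let $\mathcal X_l=\{x\in\mathcal X:\|x-\chi_l\|\le a\}$ and $q=\min_l\Pr(x\in\mathcal X_l)>0$. For every unit $v$, there is then an $l$ such that $v^{\rm T}x\ge a$ throughout $\mathcal X_l$ or $v^{\rm T}x\le-a$ throughout $\mathcal X_l$.

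The *$(u,d)$-cells* are the $2p$ sets $\{x\in\mathcal X_l,\ 0<\pm(U-u)<d\}$. For $d\le u/2$, each has probability at least $qd$. For a finitely supported measure $M$ on the observations, let
$$
\Psi_M(b)=\int x\{u-I(y<b^{\rm T}x)\}\,{\rm d}M.
$$
Call $M$ *$(u,d)$-regular* if every cell has $M$-mass at least $qd/4$ and $\|\Psi_M\{\beta(u)\}\|\le aqd/8$.

**Lemma 1.** *There are constants $c,C_1,C_2$ with the following property. Let $u\le3/5$, let $0<d\le cu$, and let $M$ be $(u,d)$-regular. Suppose that $b$ minimizes $\int\rho_u(y-b^{\rm T}x)\,{\rm d}M$, or that $\|\Psi_M(b)\|<aqd/8$. Then $\|b-\beta(u)\|\le C_1d\,s(u)$ and*
$$
x^{\rm T}\beta(u-C_2d)\le x^{\rm T}b\le x^{\rm T}\beta(u+C_2d)\qquad(x\in\mathcal X). \tag{S.3}
$$

*Proof.* Consider a point $b=\beta(u)+s(u)Rv$ with $\|v\|=1$ and $R\ge C_1d$. Then
$$
v^{\rm T}[\Psi_M\{\beta(u)\}-\Psi_M(b)]=\int v^{\rm T}x\{I(\varepsilon<Rv^{\rm T}x)-I(\varepsilon<0)\}\,{\rm d}M .
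$$
The integrand is nonnegative. If $C_1$ is large, (S.1) gives $|\varepsilon|<aR$ on all cells, so the integrand is at least $a$ on one of them. Hence $-v^{\rm T}\Psi_M(b)\ge aqd/8$.

Since $-\Psi_M(b)$ is a subgradient of the objective, the objective increases strictly along every ray beyond $R=C_1d$. This proves the norm bound under either hypothesis, and (S.3) follows from (S.1). ∎

From now on, $\varepsilon_i$ refers to the level $\tau$ being fitted. Write
$$
w_i=\frac1{N\pi_i},\qquad S=\frac1n\sum_{j=1}^nw_j^*\psi_j^*x_j^*,\qquad \bar S=\frac1N\sum_{i=1}^N\psi_ix_i .
$$
If $\pi_i\propto g_i$, then $w_i=\bar g/g_i$, where $\bar g$ is the average of the $g_i$. We have
$$
\mathbb E^*S=\bar S=O_P\{(\tau/N)^{1/2}\},\qquad n\,{\rm var}^*S=V_\pi-\bar S\bar S^{\rm T},\qquad V_\pi=\frac1N\sum_iw_i\psi_i^2x_ix_i^{\rm T}. \tag{S.4}
$$

**Lemma 2.** *Let $\tau\le3/5$, and let $r$ be a nonrandom sequence with $r=o(\tau)$ and $Nr\to\infty$. Suppose that $S=O_P(r)$ and that $\max\{w_i:|U_i-\tau|\le Ar\}=o_P(nr)$ for each fixed $A$. Then $D_\tau\{\breve\beta-\beta(\tau)\}=S+o_P(r)$.*

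*Proof.* The vector $\{\breve\beta-\beta(\tau)\}/\{rs(\tau)\}$ minimizes
$$
Q_N(t)=\frac1{nr^2}\sum_jw_j^*\{\rho_\tau(\varepsilon_j^*-rt^{\rm T}x_j^*)-\rho_\tau(\varepsilon_j^*)\}=-\frac{t^{\rm T}S}r+\frac1{nr^2}\sum_jw_j^*R_j^*(t). \tag{S.5}
$$
The second equality is the identity of Knight (1998), with
$$
R_i(t)=\int_0^{rt^{\rm T}x_i}\{I(\varepsilon_i\le z)-I(\varepsilon_i\le0)\}\,{\rm d}z.
$$
Fix $t$. By (S.1), $0\le R_i\le CrI(|U_i-\tau|\le Cr)$. By (S.2), $\mathbb ER_i=\frac12r^2\{t^{\rm T}H_\tau t+o(1)\}$.

The conditional mean of the last term in (S.5) is $(Nr^2)^{-1}\sum_iR_i$. This has variance $O\{(Nr)^{-1}\}$, so it equals $\frac12t^{\rm T}H_\tau t+o_P(1)$. The conditional variance of the last term is at most
$$
\frac1{nNr^4}\sum_iw_iR_i^2\le\frac{C\max\{w_i:R_i>0\}}{nr}\cdot\frac1{Nr^2}\sum_iR_i=o_P(1). \tag{S.6}
$$
Now apply (F1) along subsequences on which $H_\tau$ converges. ∎

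**Lemma 3.** *Let $r=o(\tau)$, $Nr\to\infty$ and $h_\tau\to h$ uniformly. Let $\varphi(x,z)$ be bounded and measurable, and zero when $z$ exceeds some constant. For any random vectors $\xi_N=O_P(1)$,*
$$
\frac1{Nr}\sum_i\varphi\Big(x_i,\frac{\varepsilon_i}r\Big)I\Big(\frac{\varepsilon_i}r\ge\xi_N^{\rm T}x_i\Big)=\mathbb E_x\Big\{h(x)\int_{\xi_N^{\rm T}x}^\infty\varphi(x,z)\,{\rm d}z\Big\}+o_P(1).
$$

*Proof.* For fixed $\xi$, the mean of the left side converges by (S.2), and its variance is $O\{(Nr)^{-1}\}$. Moving $\xi$ by at most $\gamma$ changes only those indicators for which $|\varepsilon_i/r-\xi^{\rm T}x_i|\le C\gamma$. Their number, divided by $Nr$, is at most $C\gamma+o_P(1)$. A finite $\gamma$-net therefore gives uniform convergence over bounded sets of $\xi$. ∎

### S.1-2 Proof of Theorem 1

*The pilot and the weights.* This part uses only Assumptions 1 and 2 and $h_\tau\to h$. Put $d_0=(\tau/n_0)^{1/2}$. Then
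$$
d_0=o(\tau),\qquad n_0d_0\to\infty,\qquad Nd_0\to\infty,\qquad d_0/\tau^2=(n_0\tau^3)^{-1/2}.
$$
By (S.4) and Lindeberg's theorem, the score of the uniform pilot, divided by $d_0$, converges to $\mathbb N(0,D_0)$. Lemma 2 gives
$$
\zeta_N=\{\tilde\beta_0-\beta(\tau)\}/\{d_0s(\tau)\}\longrightarrow\zeta\quad\text{in distribution}.
$$

Call observation $i$ *light* if $\varepsilon_i<d_0\zeta_N^{\rm T}x_i$, and *heavy* otherwise. Let $g_i$ be the right side of (1) for Step 2. The light observations and those with $\varepsilon_i<0$ differ by a fraction $O_P(d_0)=o_P(\tau)$ of the data. Hence $\bar g=2\nu\tau\{1+o_P(1)\}$ and, uniformly in $i$,
$$
w_i=O_P(\tau)\quad\text{for light }i,\qquad w_i=\{2\nu+o_P(1)\}/\|x_i\|\quad\text{for heavy }i. \tag{S.7}
$$
Let $\psi_i'=\tau-I(\varepsilon_i<0,\ i\text{ light})$. Outside the fraction $o_P(\tau)$ just mentioned, $\psi_i'=\psi_i$ and $g_i=|\psi_i|\|x_i\|$. Also $|\psi_i'|\|x_i\|\le g_i$ for every $i$. Thus
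$$
w_i|\psi_i'|\|x_i\|\le\bar g,\qquad \frac1N\sum_iw_i\psi_i'^2x_ix_i^{\rm T}=4\tau^2\{\Omega+o_P(1)\}. \tag{S.8}
$$
The matrix $V_\pi$ differs from the one in (S.8) only through heavy observations with $\varepsilon_i<0$. Lemma 3 with $r=d_0$ and (S.7) give
$$
V_\pi=4\tau^2\Omega+4d_0\Gamma(\zeta_N)+o_P(\tau^2+d_0). \tag{S.9}
$$

*Part (a).* Suppose more generally that $n(\tau^2+d_0)\to\infty$, and put $r^2=(\tau^2+d_0)/n$. Then $nr\to\infty$. Assumption 2 gives $r=o(\tau)$, $Nr\to\infty$ and $\bar S=o_P(r)$. All weights are uniformly $O_P(1)$, and $S=O_P(r)$ by (S.9). Lemma 2 therefore applies. The summands of $S/r$ are uniformly $o_P(1)$, so for each $t$,
$$
\mathbb E^*\exp\Big[\frac{{\rm i}\,t^{\rm T}D_\tau\{\breve\beta-\beta(\tau)\}}r\Big]=\exp\Big[-\frac{2t^{\rm T}\{\tau^2\Omega+d_0\Gamma(\zeta_N)\}t}{\tau^2+d_0}\Big]+o_P(1). \tag{S.10}
$$
Taking expectations and using $d_0/\tau^2\to\kappa$ proves (a).

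*Part (b): convergence of the objective.* Take $r=2\tau/\sqrt n$ in (S.5), so that $nr\to2\lambda$. Put $z_i=\varepsilon_i/r$ and $\xi_N=d_0\zeta_N/r$. Then $\xi_N\to\xi$ in distribution, and $i$ is heavy exactly when $z_i\ge\xi_N^{\rm T}x_i$. Let $S'$ be $S$ with $\psi'$ in place of $\psi$. Using $\rho_\tau(z)=\tau z+z_-$ for the heavy draws,
$$
Q_N(t)=-\frac{t^{\rm T}S'}r+\frac1{nr^2}\sum_{j\text{ light}}w_j^*R_j^*(t)+\sum_{j\text{ heavy}}\frac{w_j^*}{nr}\{(t^{\rm T}x_j^*-z_j^*)_+-(z_j^*)_-\}. \tag{S.11}
$$

By (S.8), the summands of $S'/r$ are uniformly $O_P(n^{-1/2})$. By Lemma 3,
$$
\mathbb E^*(S'/r)=\mu_N+o_P(1),\qquad\mu_N=\mathbb E_x\{h(x)(\xi_N^{\rm T}x)_-x\}.
$$
Together with (S.8), this gives ${\rm var}^*(S'/r)=\Omega+o_P(1)$.

The second term of (S.11) has conditional variance $o_P(1)$, by (S.7) and the bound (S.6) restricted to light observations. Its conditional mean is the mean over all observations, found in Lemma 2, minus the heavy part, found from Lemma 3. The term therefore equals
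$$
\mathbb E_x\Big\{h(x)\int_0^{t^{\rm T}x}\min(z,\xi_N^{\rm T}x)\,{\rm d}z\Big\}+t^{\rm T}\mu_N+o_P(1).
$$
Here $t^{\rm T}\mu_N$ cancels the mean of the first term.

Now fix a linear combination of values of $Q_N$ at finitely many points. Let $Y_1$ and $Y_2$ be the contributions of one draw through the first and third terms of (S.11). Then $Y_1$ is uniformly $O_P(n^{-1/2})$. The variable $Y_2$ vanishes unless the draw is heavy with $z_i$ below a constant, an event of conditional probability $O_P(1/n)$. Hence
$$
n\mathbb E^*\{e^{{\rm i}(Y_1+Y_2)}-1\}=n\mathbb E^*(e^{{\rm i}Y_1}-1)+n\mathbb E^*(e^{{\rm i}Y_2}-1)+O_P(n^{-1/2}).
$$
Up to $o_P(1)$, the first term on the right is the Gaussian exponent with the mean and variance found above. For heavy $i$, (S.7) gives
$$
n\pi_i=\frac{\lambda\|x_i\|}{\nu Nr}\{1+o_P(1)\},\qquad\frac{w_i}{nr}=\frac{\nu}{\lambda\|x_i\|}\{1+o_P(1)\}.
$$
By Lemma 3, the second term is therefore, up to $o_P(1)$, the exponent of the stated Poisson sum with $\xi_N$ in place of $\xi$. The conditional characteristic function is thus a bounded continuous function of $\xi_N$ plus $o_P(1)$. Taking expectations shows that $Q_N$ converges in finite-dimensional distribution to $Q-Q(0)$.

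*Uniqueness.* Write $Q(t)=G(t)-t^{\rm T}W$, where $G$ is finite, convex and independent of $W$. Almost surely each $\mathcal X_l$ contains infinitely many $X_j$. On that event, $G(Rv)/R\to\infty$ for every unit vector $v$, for the following reason.

* If $\Pr(v^{\rm T}x<0)>0$, the expectation in $G(Rv)$ grows quadratically in $R$.
* Otherwise $v^{\rm T}x\ge a$ on some $\mathcal X_l$. The Poisson sum then grows faster than linearly, while the expectation is bounded below by a linear function of $R$.

The convex conjugate $G^*$ is consequently finite everywhere, and hence differentiable almost everywhere (Rockafellar, 1970, Corollary 13.3.1 and Theorem 25.5). The set of minimizers of $Q$ is $\partial G^*(W)$. It is almost surely a single point because $W$ has a density. Now (F2) gives $T\to H\hat t$.

*The tail bound.* Choose a constant $A>K\sup_{\mathcal X}\|x\|$. Consider the event that $\|\xi\|\le1$, that $W_1>A$, and that no Poisson point has $Z_j\le R$. Its probability is at least $ce^{-CR}$. On this event, at any $t$ with $\max_{\mathcal X}t^{\rm T}x<R$,
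$$
\partial Q/\partial t_1=-W_1+\mathbb E_x\{h(x)\min(t^{\rm T}x,\xi^{\rm T}x)\}<0.
$$
Thus $\max_{\mathcal X}\hat t^{\rm T}x\ge R$ on the event, which proves the bound. ∎

### S.1-3 Proof of Theorem 2

It suffices to consider subsequences along which $h_\tau\to h$ and along which $\sqrt n\tau$, $d_0/\tau^2$ and $nd_0$ converge in $[0,\infty]$. Denote the first two numerical limits by $\lambda$ and $\kappa$.

*Upper bound in (a).* By (S.4) and (S.9), $S=O_P(r_N)$. Let $M$ give mass $w_j^*/n$ to draw $j$, so that $\Psi_M\{\beta(\tau)\}=S$. Take $d=Ar_N=o(\tau)$ with $A$ fixed.

With probability tending to one, all weights are at most $3\nu$ and each $(\tau,d)$-cell contains a fraction at least $qd/2$ of the data. By Chebyshev's inequality, the conditional probability that the $M$-mass of a cell is less than half of its fraction is then at most $C/(nd)\le C/A$. Thus $M$ is $(\tau,d)$-regular with probability arbitrarily close to one when $A$ is large. Lemma 1 gives the bound.

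*Lower bound in (a).* If $\lambda>0$ and $\kappa<\infty$, then $r_N\asymp\tau/\sqrt n$ and the claim follows from Theorem 1. If $\kappa=\infty$ and $nd_0\to\infty$, then $r_N\sim(d_0/n)^{1/2}$ and it follows from (S.10), because $\Gamma(\zeta)\ne0$ with positive probability.

In the remaining case, $\lambda=0$ and $nd_0=O(1)$, so $r_N\asymp1/n$. Let $\mathcal B$ be the set of heavy observations with $\varepsilon_i\le1/n$. Heavy observations satisfy $\varepsilon_i\ge-Cd_0\|\zeta_N\|$, so (S.2) and (S.7) give $\pi(\mathcal B)=O_P(1/n)$. Because of the intercept, $\{\zeta:\max_{\mathcal X}\zeta^{\rm T}x<0\}$ is a nonempty open set. For a large constant $A$, the event
$$
E_0=\Big\{\max_{\mathcal X}\zeta_N^{\rm T}x<0,\ \pi(\mathcal B)\le A/n\Big\}
$$
therefore has probability bounded away from zero.

Let $\sigma_i=1/\|x_i\|$ for heavy $i$ and $\sigma_i=-1/\|x_i\|$ for light $i$. Let $E_1$ be the event that no draw falls in $\mathcal B$, and let $E_2=\{\sum_j\sigma_j^*>0\}$. On $E_0$, the conditional probability of $E_1$ is at least $(1-A/n)^n$. Moreover,
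$$
\sum_i\pi_i\sigma_i=\frac1{N\bar g}\sum_i\{\tau-I(i\text{ light})\}=o_P(1).
$$
On $E_0$, every light observation has $\varepsilon_i<0$. This mean is then at least $\bar S_1/\bar g=o_P(n^{-1/2})$, where $\bar S_1$ is the first coordinate of $\bar S$.

Conditioning on $E_1$ leaves the draws independent and changes their mean by $O(1/n)$. Since $c\le|\sigma_i|\le1$ and the mean tends to zero, their variance is bounded away from zero. By the Berry–Esseen theorem, the conditional probability of $E_2$ given $E_1$ is at least $1/2-o_P(1)$ on $E_0$. Hence $\liminf\Pr(E_1\cap E_2)>0$.

On $E_1\cap E_2$, suppose that $x^{\rm T}\{\breve\beta-\beta(\tau)\}\le s(\tau)/n$ throughout $\mathcal X$. All heavy draws then lie strictly above the fitted hyperplane. The right derivative of $\sum_jw_j^*\rho_\tau(y_j^*-b^{\rm T}x_j^*)$ in the intercept, at $b=\breve\beta$, is at most
$$
\sum_jw_j^*\{I(j\text{ light})-\tau\}=-\bar g\sum_j\sigma_j^*<0 .
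$$
This contradicts minimality. Thus $\|D_\tau\{\breve\beta-\beta(\tau)\}\|\ge c/n$ on $E_1\cap E_2$.

*Part (b).* The two conditions say that $\lambda=\infty$ and $\kappa=0$ along every subsequence, and Theorem 1(a) then gives (2). If either condition fails, one of the following holds along a subsequence.

* $\lambda=0$ or $\kappa=\infty$. Then $\sqrt n\,r_N/\tau\to\infty$, and $T$ is not tight by part (a).
* $0<\lambda<\infty$ and $\kappa<\infty$. Then the limit is not normal, by Theorem 1(b).
* $\lambda=\infty$ and $0<\kappa<\infty$. Then the limit has variance $\Omega+\kappa\mathbb E\Gamma(\zeta)\ne\Omega$.

In each case (2) fails. ∎

### S.1-4 Proof of Theorem 3

Work on the event that $b_1$ is accurate, and let $g_i=|\tau-I(y_i<b_1^{\rm T}x_i)|\|x_i\|$. Observations with $U_i<\tau e^{\eta/2}$ lie below the pilot, and those with $U_i\ge\tau e^{3\eta/2}$ do not. Since $\tau\le1/2$, we have $g_i\ge|\psi_i|\|x_i\|$ for all $i$. Equality holds outside the band $\tau\le U_i<\tau e^{3\eta/2}$, which contains a fraction $O_P(\eta\tau)$ of the data. Therefore
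$$
\bar g=2\tau(1-\tau)\{\nu+o_P(1)\},\qquad V_\pi=4\tau^2(1-\tau)^2\{\Omega+o_P(1)\},\qquad w_i|\psi_i|\|x_i\|\le\bar g .
$$

Also $\bar S=o_P(\tau)$. By Lindeberg's theorem, the conditional law of $\sqrt n(S-\bar S)/\{2\tau(1-\tau)\}$ converges in probability to $\mathbb N(0,\Omega)$. Since $N\tau\to\infty$, the vector $[N/\{\tau(1-\tau)\}]^{1/2}\bar S$ converges to $\mathbb N(0,D_0)$. The latter vector is a function of the data, so the two converge jointly to independent limits. Thus (3) holds with $S$ in place of $D_\tau\{\breve\beta-\beta(\tau)\}$.

Put $r^2=\tau^2/n+\tau/N$. Then $S=O_P(r)$, $r=o(\eta\tau)$ and $Nr\to\infty$. For fixed $A$ and large $N$, observations with $|U_i-\tau|\le Ar$ lie below the pilot. Their weights are at most $2\bar g=O_P(\tau)$, while $nr\ge\tau\sqrt n$. Lemma 2 completes the proof. ∎

### S.1-5 Proof of Theorem 4

Let $P_k$ be the empirical measure of the first $N_k$ observations, and take $\Psi$ at level $u_k$. Put
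$$
d_k=c_1\eta^2u_k,\qquad d_k'=16\eta^2u_k/(aq),
$$
where $c_1\le16/(aq)$ is a small constant chosen below. Let $\mathcal G$ be the event that the following hold for every $k$.

1. $\|\Psi_{P_k}\{\beta(u_k)\}\|\le aqd_k/16$.
2. The $P_k$-mass of each of these sets is within a factor of two of its probability: the $(u_k,d_k)$-cells, the $(u_k,d_k')$-cells, $\{|U-u_k|\le C_2d_k\}$, $\{U<u_k\}$, and, for $k<J$, $\{U<2u_{k+1}\}$.

By (4), $N_ku_k\ge\eta^2N\tau e^{k\eta/2}$. Chebyshev's inequality gives
$$
\Pr(\mathcal G^c)\le\sum_k\frac C{N_ku_k\eta^4}\le\frac C{\eta^7N\tau}\to0.
$$
Fix data in $\mathcal G$, and consider first the algorithm with no limit on the number of rejections.

*Accepted fits are accurate.* The measure $P_k$ is $(u_k,d_k')$-regular, and the threshold in (5) equals $aqd_k'/16$. By Lemma 1, any $b$ that passes the check satisfies (S.3) with $d=d_k'=O(\eta^2u_k)$. For small $\eta$, it is therefore $\eta$-accurate for level $u_k$.

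*Rejections are rare.* Consider an attempt at level $u_k$, with weights $w_i=1/(N_k\pi_i)$. If $k<J$, then $b_{k+1}$ is accurate. Observations with $U_i<u_ke^{\eta/2}$ lie below it, and those with $U_i\ge2u_{k+1}$ do not. Thus $\bar g\le Cu_{k+1}$, and
$$
w_i\le C\quad\text{for all }i,\qquad w_i\le Cn_0^{1/3}u_k\quad\text{if }U_i<u_ke^{\eta/2}.
$$
These bounds also hold for $k=J$, where $w_i=1$ and $u_J\ge1/4$.

Let $M$ give mass $w_j^*/n_0$ to draw $j$. Its conditional mean is $P_k$. Each $(u_k,d_k)$-cell $\mathcal C$ lies in $\{U<u_ke^{\eta/2}\}$, so
$$
{\rm var}^*M(\mathcal C)\le Cn_0^{-2/3}u_kP_k(\mathcal C).
$$
Splitting according to whether $U_i<u_k$ gives
$$
\mathbb E^*\|\Psi_M\{\beta(u_k)\}-\Psi_{P_k}\{\beta(u_k)\}\|^2\le\frac C{n_0}\{n_0^{1/3}u_kP_k(U<u_k)+u_k^2\}\le Cn_0^{-2/3}u_k^2 .
$$
Hence $M$ is $(u_k,d_k)$-regular, except with conditional probability at most $\gamma_N=C(n_0\eta^6)^{-2/3}\to0$.

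When $M$ is regular, its fit $b$ satisfies (S.3) with $d=d_k$. Consequently
$$
\|\Psi_{P_k}(b)\|\le aqd_k/16+CP_k(|U-u_k|\le C_2d_k)\le C'd_k ,
$$
where $C'$ does not depend on $c_1$. Choosing $c_1\le1/C'$ ensures that $b$ passes (5).

*Conclusion.* The expected number of rejections at each level is at most $\gamma_N/(1-\gamma_N)$. By Markov's inequality, the total reaches $J$ with probability at most $\gamma_N/(1-\gamma_N)\to0$. The limited and unlimited algorithms thus agree with probability tending to one, which proves accuracy.

The limit on rejections gives at most $2J$ fits. On $\mathcal G$, the unlimited algorithm reads at most $C\sum_kN_k$ observations in expectation. Since $\eta^2N\sqrt\tau\to\infty$, rounding in (4) at most doubles $N_k$, and
$$
\sum_kN_k\le2\eta^2N\sum_{k\ge1}e^{-k\eta/2}\le4\eta N.
$$
The last assertion of the theorem follows from Theorem 3. ∎

### S.1-6 Proof of Theorem 5

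Put $v_i=\min(U_i,1-U_i)$, which is uniform on $(0,1/2)$ and independent of $x_i$.

*Lower bound in (a).* For any $\pi$ and $\tau\in[\delta,1/2]$, adding the ratios at levels $\tau$ and $1-\tau$ gives
$$
2\nu^2\mathcal R(\pi)\ge\frac1{4\tau^2N^2}\sum_{i:v_i<\tau}\frac{\|x_i\|^2}{\pi_i}.
$$
Integrate over $[\delta,1/2]$ with respect to ${\rm d}\tau/\tau$. Let $L'=\log\{1/(2\delta)\}$ and $\ell(v)=\{\max(v,\delta)^{-2}-4\}^{1/2}$. By the Cauchy–Schwarz inequality,
$$
2\nu^2L'\mathcal R(\pi)\ge\frac1{8N^2}\sum_i\frac{\|x_i\|^2\ell(v_i)^2}{\pi_i}\ge\frac18\Big\{\frac1N\sum_i\|x_i\|\ell(v_i)\Big\}^2 .
$$
The last average does not depend on $\pi$. It has variance $O\{(N\delta)^{-1}\}$ and mean
$$
2\nu\log\frac{1+\sqrt{1-4\delta^2}}{2\delta}\ge2\nu L'.
$$
This proves the lower bound.

*Upper bound in (a).* By Theorem 4, we may assume that all pilots in both runs are accurate. Put $\hat\phi_i=\phi(e^{-2\eta}\hat v_i)$. We first show that
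$$
\phi(v_i)\le\hat\phi_i\le\phi(e^{-3\eta}v_i). \tag{S.12}
$$
Accuracy gives $\hat v_i\ge e^{-\eta/2}v_i$. Since $\phi$ is nonincreasing, the second inequality follows.

The first inequality is trivial if $v_i\ge\theta$. Otherwise, for small $\eta$, there is a least $k$ with $v_i<u_ke^{-\eta/2}$, and then $\hat v_i\le u_k$. If $k\ge2$, then $v_i\ge u_ke^{-3\eta/2}\ge e^{-2\eta}\hat v_i$. If $k=1$, then $e^{-2\eta}\hat v_i\le\delta$, so $\hat\phi_i$ is the maximum of $\phi$. This proves (S.12).

Let $g_i=\|x_i\|\hat\phi_i$. The outer terms of (S.12) have means between $m$ and $e^{3\eta}m$, and they are at most $1/\delta$. Since $N\delta\to\infty$, Chebyshev's inequality gives $\bar g=\nu m\{1+o_P(1)\}$.

By symmetry, consider $\tau\in[\delta,1/2]$. Put $\alpha(u)=\delta/2$ for $u\le\delta$ and $\alpha(u)=u$ otherwise, so that $1/\phi\le\alpha/\theta$. Since also $\hat\phi_i\ge1$,
$$
\frac{{\rm tr}\{V_{\hat\pi}(\tau)\}}{\tau^2(1-\tau)^2}\le\bar g\Big\{\frac{A_N(\tau)}{\theta\tau^2}+\frac1{N(1-\tau)^2}\sum_{i:U_i\ge\tau}\|x_i\|\Big\},\qquad A_N(\tau)=\frac1N\sum_{i:U_i<\tau}\|x_i\|\alpha(U_i).
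$$
By the Glivenko–Cantelli theorem, the second term in braces is at most $2\nu+o_P(1)$, uniformly in $\tau$.

The variable $A_N(\tau)$ has mean $\nu\tau^2/2$ and variance at most $C\tau^3/N$. For fixed small $\gamma>0$, the probability that its relative error exceeds $\gamma$ at some grid point $\tau=\delta(1+\gamma)^k\le1$ is therefore at most $C_\gamma/(N\delta)\to0$. Monotonicity of $A_N$ gives $A_N(\tau)/\tau^2=\nu/2+o_P(1)$ uniformly. This proves the upper bound.

If $\delta\to0$, then $m\sim2\sqrt L$ and $1/(2\theta)\sim\sqrt L/2$, so the two bounds agree asymptotically.

*Part (b).* Again take $\tau\le1/2$. Put $\omega=m/\phi(\tau)$ and $r^2=\omega\tau/n$. The definition of $\phi$ gives
$$
\theta\le\tau\phi(\tau)\le1,\qquad \phi(3\tau/2)\ge\phi(\tau)/3,\qquad \phi(\tau/4)\le8\phi(\tau).
$$
By (S.12), the following hold with probability tending to one: $w_i\le Cm$ for all $i$; $w_i\le C\omega$ if $U_i\le3\tau/2$; and $w_i\ge c\omega$ if $\tau/2<U_i<\tau$. Since $m\tau\le\omega$, it follows that, with probability tending to one,
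$$
\max_iw_i|\psi_i|\|x_i\|\le C\omega,\qquad c\omega\tau I\le V_{\hat\pi}(\tau)\le C\omega\tau I
$$
in the Loewner order. Furthermore,
$$
\frac r\tau=\frac\omega{nr}=\Big(\frac\omega{n\tau}\Big)^{1/2}\le\Big(\frac m{n\theta}\Big)^{1/2}=O\{(L/n)^{1/2}\}\to0 .
$$
Finally, $\omega\ge\delta$ and $n=o(N\delta)$ give $\tau/N=o(r^2)$. Hence $\bar S=o_P(r)$ and $Nr\to\infty$. Lindeberg's theorem, applied conditionally, gives $V_{\hat\pi}(\tau)^{-1/2}\sqrt n\,S\to\mathbb N(0,I)$. All hypotheses of Lemma 2 have now been verified, and the result follows. ∎
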